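# Independent versus Dependent Retrospective Approximation: A Threshold at Doubling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective approximation solves sample-path equations of increasing sample size, using either nested samples (DRA) or independent samples (IRA). Chen and Schmeiser argue that IRA dominates DRA when the retrospective roots are nearly unbiased, with variance inversely proportional to sample size. We ask whether any function of IRA's roots dominates DRA when the sample paths are known only to be monotone. We work in one dimension, with exactly solved equations.

For additive Gaussian noise, such a function exists if and only if the last sample size is at most the sum of the earlier ones. Under the recommended doubling rule, every estimator other than the last root is worse than DRA by a factor that is unbounded over problems.

The threshold persists asymptotically for monotone problems whose noise near the root is nondegenerate with bounded third moment. If sample sizes grow by a factor $c\in(1,2)$, a simple projection is never worse than DRA in the limit and is strictly better on regular problems. If $c\ge2$, no estimator has both properties when overestimation and underestimation are scored separately. If $c>2$, none has both under ordinary mean squared error. For sample sizes of order $i^a$ with $a>1$, a weighted median is asymptotically as accurate as one root computed from any fraction below one half of the observations, and no estimator guarantees a fraction above one half.

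## 1 INTRODUCTION

The stochastic root-finding problem is to solve $g(x^*)=\gamma$ when $g$ is available only through a simulation whose output $y(x;\omega)$ has mean $g(x)$. Retrospective approximation (Chen and Schmeiser 2001) fixes $m_i$ random inputs at iteration $i$ and solves the resulting sample-path equation. DRA appends new inputs to the old ones and reports the last root. IRA draws all inputs afresh, obtains independent roots $X_1,\dots,X_i$, and reports

$$\bar X_i=M_i^{-1}\sum_{j=1}^i m_jX_j,\qquad M_i=m_1+\dots+m_i. \tag{1}$$

Under the recommended rule $m_i=2m_{i-1}$, IRA sees about twice as many distinct observations as DRA. Chen and Schmeiser conclude that IRA dominates. Their argument treats the roots as unbiased, with variance inversely proportional to sample size. Their convergence theory needs much less, and the user of a black-box algorithm does not know the shape of $g$ near the root.

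As an example, let $\gamma=0$ and $y(x;\omega)=x^{1/3}+\omega$, with $\omega$ standard normal. DRA has mean squared error (mse) $15/m_i^3$. The first term of (1) alone gives IRA an mse of at least $15/(m_1M_i^2)$. Under doubling, the ratio of IRA's mse to DRA's therefore tends to infinity. One might expect a better combining rule to repair this, which suggests the following problem.

**Dominance Problem:**

**Given:** (a) sample sizes $m_1<m_2<\cdots$, and (b) the knowledge that the sample paths are nondecreasing.

**Find:** a function of $X_1,\dots,X_i$ that is never less accurate than DRA and is sometimes more accurate.

Section 2 defines the problems and two estimators. Section 3.1 solves the Dominance Problem at each fixed iteration for Gaussian noise and for medians. Section 3.2 shows that, asymptotically, the boundary lies at growth factor two, and states what remains open at that factor. Section 4 shows that one half is the largest fraction of the observations whose accuracy IRA can guarantee asymptotically as the budget varies.

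Later work on retrospective approximation treats several dimensions (Pasupathy and Schmeiser 2009) and the choice of sample sizes and tolerances for smooth problems (Pasupathy 2010). The closest result we know is due to Banerjee, Durot, and Sen (2019). In isotonic regression, they show that averaging subsample estimators improves accuracy at each fixed model but worsens it uniformly. Our negative results apply to every measurable combining rule. To our knowledge the threshold at doubling is new.

## 2 COMBINING RETROSPECTIVE ROOTS

The following four subsections give the problem class, the estimators, the idea behind the threshold, and related approaches.

### 2.1 Monotone Problems

Subtracting $\gamma$ from $y$, we take $\gamma=0$. A *monotone problem* has three properties.

1. The output $y(x;\omega)$ is nondecreasing and right-continuous in $x$, and is integrable for each $x$.
2. Its mean satisfies $g(x)<0$ for $x<x^*$ and $g(x)>0$ for $x>x^*$.
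3. On a neighborhood of $x^*$, $\mathrm{Var}\,y(x;\omega)$ is bounded away from zero and $\mathrm E|y(x;\omega)|^3$ is bounded.

The function $g$ need not be continuous. Let $\bar y_n$ be the average of $n$ independent sample paths. The retrospective root is the leftmost crossing root,

$$X(n)=\inf\{x:\bar y_n(x)\ge0\}\in[-\infty,\infty],$$

so that $X(n)\le t$ if and only if $\bar y_n(t)\ge0$. We assume that it is computed exactly. The DRA estimator has the distribution of $X(m_i)$. The IRA roots $X_j$ are independent and distributed as $X(m_j)$. An *IRA estimator* $T_i$ is any Borel function of $X_1,\dots,X_i$.

We use three subclasses. Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density.

- In a *Gaussian problem*, $y(x;\omega)=g(x)+\omega$, where $\omega$ is standard normal and $g$ is an increasing bijection of $\Re$. Then $g(X(n))$ is normal with mean zero and variance $1/n$.
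- In a *median problem*, $y(x;\omega)=I\{\omega\le x\}-1/2$, where $\omega$ has a continuous distribution function with a unique median.
- In a *regular problem*, $g'(x^*)>0$ exists, $\mathrm{Var}\,y(x;\omega)$ is continuous at $x^*$, and $n\,\mathrm{mse}(X(n))\to\nu^2=\mathrm{Var}\,y(x^*;\omega)/g'(x^*)^2$.

Say that an estimator $T$ *misses* $t$ if $T>t>x^*$ or $T\le t<x^*$. Let $p_T(t)$ be the probability of a miss, and write $p_n(t)$ when $T=X(n)$. Then

$$\mathrm{mse}(T)=2\int|t-x^*|\,p_T(t)\,dt. \tag{2}$$

The parts of this integral over $t>x^*$ and $t<x^*$ are the *one-sided* errors $\mathrm{mse}^+(T)$ and $\mathrm{mse}^-(T)$. A bound on miss probabilities that holds for all $t$ thus bounds all three errors.

We compare estimators at equal sample sizes. This is also a comparison of generalized mse (mse times effort) when IRA and DRA have equal cost, as in Chen and Schmeiser's seed-based implementations.

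### 2.2 Two IRA Estimators

Both estimators leave the IRA iterations unchanged and replace only Equation (1).

**Projected IRA**, with memory $k<i$:

**Step 1.** Find the smallest interval containing $X_{i-k},\dots,X_{i-1}$.

**Step 2.** Return $\hat X_i$, the point of that interval nearest to $X_i$.

**Median IRA:** Return $W_i$, the smallest root $X_l$ for which $\sum_{j\le i}m_jI\{X_j\le X_l\}\ge M_i/2$.

The estimator $\hat X_i$ misses $t$ exactly when all $k$ predecessors miss, or when $X_i$ and at least one predecessor miss. If $X_{i-j}$ misses with probability $b_j$, then $\hat X_i$ misses with probability

$$\Psi(b_0,\dots,b_k)=b_0\Big(1-\prod_{j=1}^k(1-b_j)\Big)+(1-b_0)\prod_{j=1}^kb_j. \tag{3}$$

### 2.3 Rationale

This subsection is motivation only. Suppose that the noise is Gaussian and $g$ rises steeply from $-h$ to $h$ at the root. Then $X(n)$ is nearly exact, except with probability about $e^{-nh^2/2}$. A rule that ever overrules the last root sometimes does so when that root is right and all earlier roots are wrong. That event has probability about $e^{-M_{i-1}h^2/2}$, which is affordable only if $M_{i-1}\ge m_i$. We show that this necessary condition is also sufficient.

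### 2.4 Related Approaches

- *Combining estimators.* Graybill and Deal (1959) give sample-size conditions under which a combination of two normal means improves on each. Their unknowns are variances, whereas ours is the whole function $g$.
- *Voting.* Nitzan and Paroush (1982) show that one expert should decide alone when that expert's log-odds of being right exceed the sum of the others'. This is the binary analogue of our threshold. The convolution step in Lemma 1 is the erasure decomposition of coding theory (Richardson and Urbanke 2008).
- *Medians of subsample estimators.* Minsker and Strawn (2017) prove deviation bounds and limit theorems using the Berry–Esseen theorem, as we do in the central range. For the ordinary median of normal data, the local efficiency $2/\pi$ and the far-tail efficiency $1/2$ are classical. Section 4 bounds the relative error at all thresholds simultaneously, without tail assumptions beyond Section 2.1.

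## 3 DOMINANCE OF IRA OVER DRA

We consider two cases: (i) the iteration is fixed and the problem varies, and (ii) the problem is fixed and the number of iterations grows.

### 3.1 Case (i): A Fixed Iteration

Lemma 1 gives the inequality behind the positive results.

**Lemma 1** *Let $b(r)$ be either $\Phi(-\theta\sqrt r)$, for real $r>0$ and fixed $\theta>0$, or the probability of at least $r$ successes in $2r-1$ trials, for integer $r\ge1$ and a fixed success probability $u\in(0,1/2)$. If $k\ge2$, $r_0\le r_1+\dots+r_k$, and $b_j=b(r_j)$, then $\Psi(b_0,\dots,b_k)<b_0$.*

**Proof:** In both cases $b(r)=\Pr\{S_r<0\}$ for a family with two properties. First, $S_{r+s}$ is distributed as the sum of independent copies of $S_r$ and $S_s$. Second, $S_r$ has density $e^{\beta v}f_r(v)$, with $f_r$ even and $\beta>0$.

In the normal case, take $S_r$ normal with mean $\theta r$ and variance $r$. In the binomial case, the median of $2r-1$ uniform variables is distributed as $G/(G+G')$, where $G$ and $G'$ are independent gamma variables of shape $r$. Take $S_r=(1-u)G-uG'$. The density of $S_1$ has the stated form with $2\beta=1/u-1/(1-u)$, and convolution preserves that form.

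It follows that $b(r)<1/2$. Moreover, the density of $S_r$ is at least the even function $e^{-\beta|v|}f_r(v)$, whose integral is $2b(r)$. A convolution of even functions is even, so $2b(r+s)\ge 2b(r)\cdot2b(s)$. The function $b$ is nonincreasing; in the binomial case this is Condorcet's jury theorem. Hence

$$b_0\ge2^{k-1}\prod_{j=1}^k b_j.$$

Put $e_j=1-2b_j>0$. Because $k\ge2$, we have $\prod(1+e_j)+\prod(1-e_j)>2$, that is, $\prod(1-b_j)+\prod b_j>2^{1-k}$. Therefore

$$b_0-\Psi=b_0\Big(\prod(1-b_j)+\prod b_j\Big)-\prod b_j>0.\qquad\square$$

**Theorem 1** *Fix $i\ge2$. Consider either the Gaussian problems, with $r_j=m_j$, or the median problems, with every $m_j$ odd and $r_j=(m_j+1)/2$.*

*(a) If $r_i\le r_{i-k}+\dots+r_{i-1}$ for some $k<i$, then on every problem in the class $p_{\hat X_i}(t)\le p_{m_i}(t)$ for all $t\ne x^*$. The inequality is strict whenever the right side is positive.*

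*(b) If $r_i>r_1+\dots+r_{i-1}$, then every IRA estimator $T$ that differs from the last root on a set of positive Lebesgue measure satisfies*

$$\sup\ \mathrm{mse}(T)/\mathrm{mse}(X(m_i))=\infty.$$

*The supremum can be restricted to problems in the class with $g'(x^*)>0$.*

**Proof:** (a) Because the sample sizes increase, $k\ge2$. Apply Lemma 1 to (3), with $\theta=|g(t)|$ or $u=1/2-|g(t)|$. If $u=0$, both sides vanish.

(b) Choose $R,d>0$ and a set $E\subset(-R,R)^i$ of positive measure on which $|T(x_1,\dots,x_i)-x_i|\ge2d$. By Fubini's theorem and Lebesgue differentiation, there is $\xi\in(-R,R)$ such that $\mathrm{vol}(E\cap\{|x_i-\xi|<v\})/v$ has a positive limit as $v\downarrow0$.

For small $\varepsilon>0$ and $0<w<\min(d,1,R)$, we construct a problem with root $\xi$, and a number $v\le w$, with three properties:

- (A) $\mathrm{mse}(X(m_i))\le w^2+\varepsilon^{r_i+o(1)}$.
- (B) For $j<i$, the density of $X_j$ is at least $\varepsilon^{r_j+o(1)}$ on $(-R,R)$.
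- (C) The density of $X_i$ is at least $K/v$ on $(\xi-v,\xi+v)$.

The constant $K>0$ depends on neither $\varepsilon$ nor $w$. The $o(1)$ terms, taken as $\varepsilon\to0$, do not depend on $w$.

In the Gaussian case, put $\varepsilon=e^{-h^2/2}$ with $h\ge1$, put $v=w/h$, and let

$$g(x)=x-\xi+h\max\{-1,\min\{1,(x-\xi)/w\}\}.$$

The density of $X(n)$ is $\sqrt n\,\phi(\sqrt n\,g)\,g'$. We have $g'\ge1$ and $|g|\le h+2R$ on $(-R,R)$, which gives (B). We have $g'\ge1/v$ and $|g|\le2$ on $(\xi-v,\xi+v)$, which gives (C). For $U=g(X(n))$,

$$\mathrm E[U^2;|U|\ge h]\le(h+1)e^{-nh^2/2}\qquad\text{for every }h>0. \tag{4}$$

Since $|X(n)-\xi|\le|U|$ always, and $|X(n)-\xi|\le w$ when $|U|<h$, (A) follows.

In the median case, put $v=w/2$. Let the distribution function $F$ of $\omega$ mix the uniform law on $(\xi-w,\xi+w)$, with weight $1-2\varepsilon$, and the uniform law on $(\xi-4R,\xi+4R)$, with weight $2\varepsilon$. The density of $X_j$ is a constant times $[F(1-F)]^{r_j-1}F'$. On $(-R,R)$ we have $F(1-F)\ge\varepsilon/4$ and $F'\ge\varepsilon/(4R)$, which gives (B). On $(\xi-v,\xi+v)$ we have $|F-1/2|\le1/4$ and $F'\ge(1-2\varepsilon)/(2w)$, which gives (C). The root leaves $(\xi-w,\xi+w)$ only if $r_i$ observations fall outside it on one side, which gives (A).

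On $E\cap\{|x_i-\xi|<v\}$ we have $|T-\xi|\ge d$. By (A)–(C), the lower limit of the mse ratio as $w\to0$ is at least a positive constant times $\varepsilon^{r_1+\dots+r_{i-1}-r_i+o(1)}$. Let $\varepsilon\to0$. $\square$

Under doubling, $m_i=M_{i-1}+m_1$, so part (b) applies to Gaussian problems at every iteration. With Fibonacci sample sizes, part (a) shows that the median of the last three roots dominates DRA on every Gaussian problem.

### 3.2 Case (ii): A Sequence of Iterations

Lemma 2 compares miss probabilities at different sample sizes, however small those probabilities are. Its proof is in the Appendix.

**Lemma 2** *For every monotone problem and every $t\ne x^*$,*

$$p_{m+n}(t)\ge p_m(t)\,p_n(t),\qquad\text{and}\qquad p_N(t)\le\frac{4(3+N/n)}{(1-n/N)^2}\,p_n(t)\quad\text{for }N>n.$$

Let $\theta(t)=|g(t)|/\sqrt{\mathrm{Var}\,y(t;\omega)}$. By Property 3 and the Berry–Esseen theorem, there is a constant $K$ such that, for all $n$ and all $t\ne x^*$ near $x^*$,

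$$|p_n(t)-\Phi(-\theta(t)\sqrt n)|\le K/\sqrt n. \tag{5}$$

Every sequence of thresholds $t_i\neq x^*$ has a subsequence of one of two types.

- *Central:* $t_i\to x^*$ and $\theta(t_i)\sqrt{m_i}\to z<\infty$.
- *Extreme:* $\sup_{n\ge\delta m_i}p_n(t_i)\to0$ for every $\delta>0$.

Indeed, if $t_i\to x^*$ and $\theta(t_i)\sqrt{m_i}\to\infty$, then (5) gives the extreme type. If $|t_i-x^*|\ge\eta>0$, then $p_n(t_i)\le\max_\pm p_n(x^*\pm\eta)$, which tends to zero by the law of large numbers.

Theorem 2 removes the distributional assumptions of Theorem 1(a) in the limit.

**Theorem 2** *Let $m_i/m_{i-1}\to c\in(1,2)$, and choose $k$ with $c^{-1}+\dots+c^{-(k-1)}>1$. For every monotone problem there is a sequence $\varepsilon_i\to0$ such that, for all large $i$,*

$$p_{\hat X_i}(t)\le(1+\varepsilon_i)\,p_{m_i}(t)\qquad\text{for all }t\ne x^*.$$

*On every regular problem, $\mathrm{mse}(\hat X_i)/\mathrm{mse}(X(m_i))\to\rho$, where $\rho<1$ depends only on $c$ and $k$.*

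**Proof:** If the first claim fails, there are $\kappa>1$ and thresholds with $p_{\hat X_i}(t_i)>\kappa\,p_{m_i}(t_i)$ along a subsequence of one type. Write $b_j=p_{m_{i-j}}(t_i)$.

For the central type, (5) gives $b_j\to\Phi(-zc^{-j/2})$. By Lemma 1, the limit of (3) is at most $\Phi(-z)$; for $z=0$ both equal $1/2$. Since $b_0\to\Phi(-z)>0$, this is a contradiction.

For the extreme type, let $N=m_{i-1}+\dots+m_{i-k+1}$. The ratio $N/m_i$ has a finite limit above one. Lemma 2 therefore gives $b_1\cdots b_{k-1}\le p_N(t_i)\le K'b_0$ for a constant $K'$. Hence (3) is at most

$$b_0(b_1+\dots+b_k+K'b_k)=o(1)\,b_0,$$

again a contradiction.

For a regular problem, substitute $t=x^*+\nu u/\sqrt{m_i}$ in (2). By (5), $p_{m_i}(t)\to\Phi(-|u|)$ for $u\neq0$. By Lemma 1, $p_{\hat X_i}(t)$ tends to a strictly smaller limit $\Psi_\infty(u)$, which depends only on $c$, $k$, and $u$. Regularity says that

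$$2\int|u|\,p_{m_i}(t)\,du\to1=2\int|u|\,\Phi(-|u|)\,du.$$

Since eventually $p_{\hat X_i}\le2p_{m_i}$, generalized dominated convergence gives $\rho=2\int|u|\,\Psi_\infty(u)\,du<1$. $\square$

For example, $k=3$ suffices when $c=1.5$.

For the converse we must find one problem that defeats an estimator infinitely often. Let $\mathcal G$ be the set of Gaussian problems with

$$g(x)=x+b+\int_{-\infty}^xf,\qquad b\in\Re,\quad 0\le f\in L^1.$$

This is a complete metric space under the distance $|b-\tilde b|+\|f-\tilde f\|_1$. Lemma 3, proved in the Appendix, is an application of Baire's theorem.

**Lemma 3** *Let $T_i$ be IRA estimators and $n_i$ positive integers. Suppose that $\mathrm{mse}(T_i)=O(\mathrm{mse}(X(n_i)))$ on each problem in $\mathcal G$. Then there are $h>0$, $C<\infty$, and $g_0\in\mathcal G$ with bounded continuous derivative, such that*

$$\mathrm{mse}(T_i)\le C\,\mathrm{mse}(X(n_i))$$

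*for all $i\ge C$ and all $g\in\mathcal G$ within distance $6h$ of $g_0$. The same holds with the pair $\mathrm{mse}^+,\mathrm{mse}^-$ in place of $\mathrm{mse}$.*

**Theorem 3** *Let $m_i/m_{i-1}\to c\in[2,\infty)$. Assume one of the following.*

1. *On each Gaussian problem, $\mathrm{mse}^\pm(T_i)=O(\mathrm{mse}^\pm(X(m_i)))$ for both signs.*
2. *We have $c>2$ and, on each Gaussian problem with finite mse, $\mathrm{mse}(T_i)=O(\mathrm{mse}(X(m_i)))$.*

*Then there is a regular Gaussian problem on which $\sqrt{m_i}(T_i-X_i)\to0$ in probability. On that problem, $\liminf\mathrm{mse}(T_i)/\mathrm{mse}(X(m_i))\ge1$.*

**Proof:** Take $g_0$ and $h$ from Lemma 3. Let $x_0$ be the root of $g_0$, let $B=\sup g_0'$, and write $m=m_i$. Since $g_0'\ge1$ is continuous, the problem $g_0$ is regular by dominated convergence. The second conclusion follows from the first by Fatou's lemma. Suppose that the first fails. The two signs are symmetric, so assume that, under $g_0$ and along a subsequence,

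$$\Pr\{T_i-X_i>\eta/\sqrt m\}\ge3\eta\qquad\text{for some }\eta>0.$$

The proof has three parts.

The first part isolates an event. Since $\sum_{j\le i}\sqrt{m_j}=O(\sqrt m)$, Markov's inequality gives $R$ such that

$$\sum_{j\le i}m_j|g_0(X_j)|\le R\sqrt m \tag{6}$$

with probability at least $1-\eta$. Inequality (6) implies $|X_i-x_0|\le R/\sqrt m$.

Call a root *low* if it lies below $x_0-(R+1)/\sqrt m$. Each earlier root is low with probability at least $\Phi(-(R+1)B)$. So for some fixed $\ell$, one of $X_{i-\ell},\dots,X_{i-1}$ is low with probability at least $1-\eta$.

These three events hold together with probability at least $\eta$. Put $w=e^{-mh^2}$. Cover the possible values of $X_i$ by at most $(2R+1)/w$ intervals $(\xi,\xi+w/\sqrt m]$ with $|\xi-x_0|\le(R+1)/\sqrt m$. For one such $\xi$, the event $E$ that all three hold and $X_i\in(\xi,\xi+w/\sqrt m]$ has probability at least $\eta w/(2R+1)$.

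The second part perturbs the problem. Put $s=0$ under assumption 1 and $s=1$ under assumption 2. Let $g=g_0+\Delta$, where

$$\Delta(x)=-g_0(\xi)+h\max\{-s,\min\{1,(x-\xi)/w\}\}.$$

Its root is $\xi$, and its distance from $g_0$ is at most $3h+o(1)$. By (4),

$$\mathrm{mse}^+(X(m))\le w^2+(h+1)e^{-mh^2/2}. \tag{7}$$

When $s=1$, the same bound holds for $\mathrm{mse}(X(m))$.

The third part compares the two problems on $E$. The ratio of the joint density of the roots under $g$ to that under $g_0$ is

$$\prod_{j\le i}\frac{g'(x_j)}{g_0'(x_j)}\exp\Big\{-m_j\Delta(x_j)g_0(x_j)-\tfrac12m_j\Delta(x_j)^2\Big\}.$$

Each derivative ratio is at least one, and the last is at least $h/(wB)$. By (6), the cross terms total $O(\sqrt m)$. Also $\Delta(x_i)=O(m^{-1/2})$, and $|\Delta|\le h+O(m^{-1/2})$ everywhere. When $s=0$, we have $\Delta=O(m^{-1/2})$ at the low root.

Because $M_{i-1}/m\to1/(c-1)$, it follows that $\sum m_j\Delta(x_j)^2\le(\beta+o(1))mh^2$, where

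$$\beta=\frac1{c-1}-(1-s)c^{-\ell}<1.$$

Thus $E$ has probability at least $e^{-\beta mh^2/2-o(m)}$ under $g$. On $E$ we have $T_i-\xi>\eta/\sqrt m$, so $\mathrm{mse}^+(T_i)\ge e^{-\beta mh^2/2-o(m)}$. Together with (7), this contradicts Lemma 3. $\square$

Theorems 2 and 3 settle the asymptotic question for every limiting growth factor $c\in(1,\infty)$ when the two one-sided errors are scored separately. An estimator that is asymptotically no worse than DRA on every monotone problem, and strictly better in mse on every regular problem, exists if and only if $c<2$. Under ordinary mse the same answer holds for $c\ne2$. We have not decided the fixed-problem, ordinary-mse question at $c=2$.

## 4 CHOICE OF THE SAMPLE-SIZE RULE

Since slower growth permits dominance, we next ask how much can be gained. We measure an estimator by the size of a single sample whose accuracy it matches.

### 4.1 The Accuracy of Median IRA

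Lemma 4, proved in the Appendix, supplies a large-deviation exponent. Define

$$\psi(\lambda,s)=-\log\big[\Phi(\sqrt s)e^{-\lambda s}+\Phi(-\sqrt s)e^{\lambda s}\big].$$

**Lemma 4** *For every $a,S>0$ there is $\lambda>0$ such that $\int_0^1\psi(\lambda,Su^a)\,du\ge S/[4(a+1)]$.*

**Theorem 4** *Suppose that $m_i/i^a$ has a finite positive limit for some $a>1$, and that $n_i/M_i\to\eta\in(0,1/2)$. For every monotone problem there is a sequence $\varepsilon_i\to0$ such that, for all large $i$,*

$$p_{W_i}(t)\le(1+\varepsilon_i)\,p_{n_i}(t)\qquad\text{for all }t\ne x^*.$$

**Proof:** Suppose that $p_{W_i}(t_i)>\kappa\,p_{n_i}(t_i)$, with $\kappa>1$, along a subsequence of one type. We suppress $t_i$ and write $M=M_i$ and $n=n_i$. Let $I_j$ indicate that $X_j$ misses, and put $D=\sum_{j\le i}m_j(1-2I_j)$. Then $p_{W_i}\le\Pr\{D\le0\}$. The *weight* of a set of indices is the sum of their sample sizes.

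*Extreme type.* Put $\beta=(1/2-\eta)/4$. Choose $\delta>0$ so that the indices below $\delta i$ eventually have weight at most $\beta M$. If $D\le0$, then all roots miss in some set $A$ of indices $j\ge\delta i$ with weight at least $(\eta+3\beta)M$.

Since $m_i=o(M)$, such a set $A$ has a subset whose weight $N$ lies between $(\eta+\beta)M$ and $(\eta+2\beta)M$. By Lemma 2, all roots in that subset miss with probability at most $p_N\le K'p_n$. The rest of $A$ has at least $\beta M/m_i\ge\beta'i$ members, for a constant $\beta'>0$. Each misses with probability $o(1)$, uniformly. Summing over $A$ gives

$$p_{W_i}\le2^i\,o(1)^{\beta'i}K'p_n=o(1)\,p_n,$$

a contradiction.

*Central type.* Put $\theta=\theta(t_i)$, $Q=\theta^2M$, and $V=\sum m_j^2$. If $z=0$, then (5) gives, uniformly in $j$,

$$1-2p_{m_j}=(\sqrt{2/\pi}+o(1))\,\theta\sqrt{m_j}+O(m_j^{-1/2}).$$

Because $a>1$, we have $\sum\sqrt{m_j}=o(\sqrt V)$. Hence, when $z=0$,

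$$\frac{\mathrm ED}{\sqrt V}=(1+o(1))\sqrt{e_aQ}+o(1),\qquad e_a=\frac{8(a+1)(2a+1)}{\pi(3a+2)^2}>\frac{16}{9\pi}>\frac12. \tag{8}$$

Pass to a subsequence on which $Q$ has a limit $Q_\infty\in[0,\infty]$.

Suppose first that $Q_\infty<\infty$. Then $z=0$, $\mathrm{Var}\,D\sim V$, and $m_i^2/V\to0$. The Lindeberg theorem gives $\Pr\{D\le0\}\to\Phi(-\sqrt{e_aQ_\infty})$. By (5), $p_n\to\Phi(-\sqrt{\eta Q_\infty})$, which is at least as large. This is a contradiction.

Suppose instead that $Q\to\infty$. Fix $R>0$, and split $n$ into $\lfloor\theta^2n/R^2\rfloor$ nearly equal parts. Each part has size $(1+o(1))R^2/\theta^2\to\infty$, and hence miss probability $\Phi(-R)+o(1)$. Applying the first inequality of Lemma 2 and then letting $R\to\infty$ gives

$$p_n\ge\exp\{-(\eta/2+o(1))Q\}. \tag{9}$$

If $z=0$, Hoeffding's inequality and (8) give

$$\Pr\{D\le0\}\le\exp\{-(\mathrm ED)^2/(2V)\}=\exp\{-(e_a/2+o(1))Q\}.$$

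If $z>0$, take $\lambda$ from Lemma 4 with $S=z^2$, and use $\Pr\{D\le0\}\le\mathrm Ee^{-\lambda\theta^2D}$. The logarithms of the $i$ factors of this expectation are uniformly bounded. By (5),

$$i^{-1}\log\mathrm Ee^{-\lambda\theta^2D}\to-\int_0^1\psi(\lambda,z^2u^a)\,du.$$

Since $Q/i\to z^2/(a+1)$, we obtain $\Pr\{D\le0\}\le\exp\{-(1/4+o(1))Q\}$. In both cases (9) gives $p_{W_i}=o(p_n)$, a contradiction. $\square$

### 4.2 A Limit for Every IRA Estimator

Theorem 5 shows that the fraction one half cannot be raised, even if an arbitrary constant factor in mse is allowed.

**Theorem 5** *Let the sample sizes be strictly increasing, let $T_i$ be any IRA estimators, and let $n_i\ge(M_i+m_i)/2+\varepsilon M_i$ for some $\varepsilon>0$. Then on some problem in $\mathcal G$,*

$$\limsup_{i\to\infty}\ \mathrm{mse}(T_i)/\mathrm{mse}(X(n_i))=\infty.$$

**Proof:** Otherwise Lemma 3 applies. Measure $x$ from the root of $g_0$. Choose $s\in(0,h/4)$ so small that

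$$(1+\varepsilon)(h-s)^2-(h+5s)^2-9s^2\ge\varepsilon h^2/2. \tag{10}$$

Choose $d>0$ with $|g_0|\le s$ on $[-2d,2d]$. For $0<w<d/4$, let $\Delta$ interpolate linearly between the points

$$(-d-2w,-h),\ (-d-w,-2s),\ (-d+w,2s),\ (-d+2w,h),\ (d-w,h),\ (d+w,h+4s),$$

and be constant beyond the first and last. Both $g_1(x)=g_0(x)+\Delta(x)$ and $g_2(x)=g_0(x)-\Delta(-x)$ lie within $5h$ of $g_0$. Their roots lie in $J_1=(-d-w,-d+w)$ and $J_2=(d-w,d+w)$, respectively.

By (4), under either problem and for small enough $w$,

$$\mathrm{mse}(X(n_i))\le16w^2+(h+1)e^{-n_i(h-s)^2/2}\le(h+2)e^{-n_i(h-s)^2/2}.$$

On $J_1\cup J_2$, both functions have slope at least $2s/w$. Each is at most $3s$ in absolute value on the interval containing its root, and at most $h+5s$ on the other.

Consider the box in which odd-numbered roots lie in $J_1$ and even-numbered roots lie in $J_2$. Each parity class has weight at most $H=(M_i+m_i)/2$. The box has volume $(2w)^i$, so the smaller of the two joint densities has integral over it at least

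$$s^i\exp\{-[H(h+5s)^2+9s^2M_i]/2\}.$$

The two true roots are at least $d$ apart. Hence the two mse values of $T_i$ sum to at least $d^2/2$ times this quantity; this is Le Cam's two-point argument. Lemma 3, (10), and $H\le M_i$ now give

$$(d^2/2)\,s^ie^{\varepsilon h^2M_i/4}\le2C(h+2)$$

for all large $i$. This is impossible, because $M_i\ge i^2/2$. $\square$

To interpret these results, suppose that iteration $j$ costs $m_j$ and that the algorithm can be stopped at any budget $N$. Under Theorem 4, Median IRA asymptotically matches one root from $\eta N$ observations, for every $\eta<1/2$. No sample-size rule and estimator can guarantee this for an $\eta>1/2$. To see why, apply Theorem 5 at the budgets $N=M_{i+1}-1\ge M_i+m_i$.

For DRA the corresponding fraction is at most $1/4$, even on the Gaussian problem $g(x)=x$. This is the familiar bound for doubling schedules (compare Russell and Zilberstein 1991). With $u_i=M_i/M_{i+1}<1$, we have

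$$m_i/M_{i+1}=(1-u_{i-1})u_i\le u_i/(4u_{i-1}),$$

and the right side cannot remain above a constant greater than $1/4$.

## 5 CONCLUSIONS

For one-dimensional monotone problems solved exactly, whether IRA can dominate DRA depends on the sample-size rule. With Gaussian noise it can do so precisely when the earlier iterations together contain at least as many observations as the last. Doubling falls short by $m_1$ observations. Growth factors below two permit asymptotic dominance by Projected IRA, and polynomial growth lets Median IRA approach the best possible guarantee of half the observations.

These results do not contradict the advantage of the weighted average (1) on a fixed regular problem. They show what is lost in exchange for that advantage when the shape of $g$ is unknown.

Directions for further work include: (1) deciding the fixed-problem, ordinary-mse question at $c=2$; (2) including error tolerances and the cost of the numerical search; (3) extending the threshold to several dimensions; and (4) testing the two estimators empirically.

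## Appendix: Proofs of Lemmas 2, 3, and 4

**Proof of Lemma 2:** Let $S_n$ be the sum of $n$ independent copies of $y(t;\omega)$ if $t>x^*$, and of $-y(t;\omega)$ if $t<x^*$. A miss is the event $S_n<0$ in the first case and $S_n\le0$ in the second. If two disjoint samples both miss, so does their union. This proves the first inequality.

For the second we use the fourth-moment method (Berger 1997). Condition on the unordered values of $N$ summands whose sum misses. The first $n$ summands are then a sample without replacement. Put $Z=S_n-(n/N)S_N$. If $Z\le0$, then $S_n$ also misses.

Let $\mu_2$ and $\mu_4$ be the central moments of the $N$ values, so that $\mu_4\le N\mu_2^2$. If $\mu_2=0$, then $Z=0$. Otherwise,

$$\mathrm EZ=0,\qquad \mathrm EZ^2=n\mu_2\frac{N-n}{N-1}\ge n\mu_2(1-n/N).$$

By Hoeffding (1963, Theorem 4), a continuous convex function of a sample sum has no larger mean without replacement than with replacement. Therefore

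$$\mathrm EZ^4\le n\mu_4+3n^2\mu_2^2\le n^2\mu_2^2(3+N/n).$$

Hölder's inequality gives $(\mathrm E|Z|)^2\ge(\mathrm EZ^2)^3/\mathrm EZ^4$. Since $\mathrm EZ=0$, the Cauchy–Schwarz inequality gives $(\mathrm E|Z|)^2\le4\,\mathrm EZ^2\,\Pr\{Z<0\}$. Hence

$$\Pr\{Z<0\}\ge\frac{(1-n/N)^2}{4(3+N/n)}.$$

Averaging over the conditioning completes the proof. $\square$

**Proof of Lemma 3:** Convergence in $\mathcal G$ implies uniform convergence of $g$ and of $g^{-1}$, because $g'\ge1$. In particular, $x^*$ is continuous in $g$. The inverse $g^{-1}$ is 1-Lipschitz, so $\mathrm{mse}(X(n))$ is finite and, by dominated convergence, continuous in $g$.

The densities $\sqrt n\,\phi(\sqrt n\,g)\,g'$ converge in $L^1$. Indeed, the change due to $g'$ is at most $\sqrt n\,\|f-\tilde f\|_1$, and the remaining change vanishes by dominated convergence. Thus $\mathrm E\min\{(T_i-x^*)^2,K\}$ is continuous in $g$ for each $K$. Its supremum over $K$, which is $\mathrm{mse}(T_i)$, is lower semicontinuous.

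Consequently the sets

$$\{g:\mathrm{mse}(T_i)\le C\,\mathrm{mse}(X(n_i))\text{ for all }i\ge C\},\qquad C=1,2,\dots,$$

are closed. By hypothesis they cover $\mathcal G$, so by Baire's theorem one of them has an interior point. Continuous, compactly supported $f\ge0$ are dense, which supplies $g_0$. The argument is unchanged for the pair of one-sided errors. $\square$

**Proof of Lemma 4:** Put $\alpha=1/a$, $L(s)=\log[\Phi(\sqrt s)/\Phi(-\sqrt s)]$, and

$$J(\lambda,S)=\int_0^S\psi(\lambda,s)\,s^{\alpha-1}ds.$$

After a change of variable, the claim is that $\max_{\lambda>0}J(\lambda,S)\ge\int_0^Ss^\alpha/4\,ds$. The proof has three parts.

The first part locates the maximizer. With $z=\sqrt s$,

$$\frac1{2L'(s)}=\Phi(z)\,\frac{z\Phi(-z)}{\phi(z)}=\Phi(z)\int_0^\infty e^{-v-v^2/(2z^2)}dv,$$

which increases in $z$. So $L$ is concave, and $L(0)=0$. Next,

$$\partial_\lambda J=\int_0^Ss^\alpha\tanh G(s)\,ds,\qquad G(s)=L(s)/2-\lambda s,$$

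and $\partial_\lambda^2J<0$. At $\lambda_-=L(S)/(2S)$, concavity gives $G\ge0$ on $[0,S]$, so $\partial_\lambda J\ge0$.

At $\lambda_+=L(S/2)/S$, we have $G(0)=G(S/2)=0$. Hence $G(s)\ge0$ and $G(S-s)\le-G(s)$ for $s\le S/2$. Pairing $s$ with $S-s$ gives $\partial_\lambda J\le0$.

The maximizer $\lambda(S)$ therefore lies in $[\lambda_-,\lambda_+]$. It is continuously differentiable by the implicit function theorem. Since $\psi(\cdot,S)$ decreases beyond $\lambda_-$,

$$\frac d{dS}J(\lambda(S),S)=\psi(\lambda(S),S)\,S^{\alpha-1}\ge\psi(\lambda_+,S)\,S^{\alpha-1}.$$

Also $J(\lambda(S),S)\ge J(0,S)=0$ for every $S$. It therefore suffices to prove that $\psi(\lambda_+,S)\ge S/4$.

The second part restates this inequality in the plane. Put $w=\sqrt{S/2}$, $p=\Phi(-w)$, and $P=\Phi(-\sqrt2w)$. The inequality reads

$$4[p^2+P(1-2p)]\le e^{-w^2/2}\cdot4p(1-p). \tag{11}$$

For a standard bivariate normal point, $4p(1-p)$ is the probability of lying outside the square $[-w,w]^2$. The left side of (11) is the probability of lying outside the cross formed by $[-w,w]\times[-\sqrt2w,\sqrt2w]$ and its right-angle rotation.

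By symmetry, take the polar angle uniform on $(0,\pi/4)$, and let $\tau$ be its tangent. The squared distance to the boundary is $w^2(1+\tau^2)$ for the square. For the cross it is $w^2(2+A)$, where $A=\min(2\tau^2,\tau^{-2}-1)$. The radius exceeds $r$ with probability $e^{-r^2/2}$, so (11) is equivalent to

$$\mathrm Ee^{-w^2A/2}\le\mathrm Ee^{-w^2\tau^2/2}.$$

The third part shows that $A$ is stochastically at least $\tau^2$, which implies this last inequality. Both variables lie in $[0,1]$. For $v\in[0,1]$, let $F(v)=(\pi/4)(\Pr\{\tau^2\le v\}-\Pr\{A\le v\})$. Then

$$F(v)=\arctan\sqrt v-\arctan\sqrt{v/2}-\arctan\sqrt{1+v}+\pi/4.$$

We have $F(0)=F(1)=0$, and

$$2\sqrt v\,(2+v)F'(v)=\frac{2+v}{1+v}-\sqrt2-\sqrt{\frac v{1+v}}.$$

The right side is decreasing in $v$. Hence $F$ first increases and then decreases, so $F\ge0$ on $[0,1]$. $\square$
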